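# Asymptotic Learning Curves for Neural Net and Other Classifiers with Generic Noise-Free Targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, within narrow numerical limits, the asymptotic error with which a typical classifier from a parametric family can be learned. The family may be any one definable in an o-minimal structure. This includes nets of any fixed architecture with threshold, logistic, rectified linear or Gaussian radial basis units. Labels are noise-free, instances have an arbitrary positive density, and the sample size $m$ tends to infinity with everything else fixed.

Let $r$ be the number of parameters that are not redundant at the target. For any prior with a density, and almost every target under that prior, $m$ times the expected error converges to a limit in $[0.588r,\ 2r/3]$ for the Gibbs algorithm and in $[0.392r,\ r/2]$ for the Bayes algorithm. The upper constants are attained, and no algorithm improves on the Bayes constant for a set of targets of positive measure. For almost every target at which $r$ equals the dimension of the whole family, all classifiers that strictly fit the sample have error at most $(3.36r+1.43\ln(1/\delta))/m$, with limiting probability at least $1-\delta$. For fully connected logistic nets with $W$ parameters, at least two inputs, hidden layers of width at least three and a connected instance space, all of this holds with $r=W-1$ at almost every nonconstant target, whatever the depth or the size of the weights.

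# 1 Introduction

Haussler's decision theoretic extension of the PAC model [Hau92] gave sample size bounds for a broad class of feedforward nets. He read them as support for a rule of thumb: the number of training examples should be roughly proportional to the number $W$ of adjustable parameters. He also identified what separated his theorems from that rule.

1. The bounds contain further factors, involving the depth, the Lipschitz constants of the units and the logarithm of the accuracy.
2. The numerical constants are too large for practical use, and there were no matching lower bounds.
3. Bayesian calculations gave realistic constants, but only for special decision rule spaces. Nothing comparable was available for general nets.

The minimax theory is now sharp up to universal constants in terms of the VC dimension (see e.g. [MQZ26]), and it shows that the rule of thumb fails in the worst case. The VC dimension of a rectified linear net can grow like $W$ times the depth [BHLM19]. That of a logistic net can be quadratic in $W$ [KS97], and the best general upper bound known to us is $O(W^2N^2)$ for $N$ units [KM97].

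We show here that the rule of thumb is asymptotically correct for almost every noise-free target. Moreover, the constant of proportionality is nearly independent of the architecture and of the input density.

## 1.1 Overview of the setting

A parameter $\theta\in\Re^W$ specifies a classifier $h_\theta$ from an instance space $X\subset\Re^n$ into a finite set $Y$. The learner sees $m$ independent instances from a distribution $P$, labeled by an unknown target $h_\theta$.

A Bayesian learner conditions a prior on agreement with the sample. The *Gibbs algorithm* classifies with one random draw from this posterior. The *Bayes algorithm* predicts the label of greatest posterior probability. The learner may also report the posterior probabilities of the labels and suffer the log likelihood loss. Finally, a learner may ignore priors and return any classifier that fits the sample.

Parameters can be redundant. For example, rescaling the output weights of a net does not change its classifications. We write $r$ for the number of parameters left near the target once redundancy is removed, so $r\le W$.

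## 1.2 Summary and discussion of the results

Suppose that the family is definable and that $P$ has a positive density (section 2.1). For almost every target we obtain the following.

| Learner and loss | Behavior of $m\times$ expected loss |
|---|---|
| Posterior probabilities, log loss | tends to $r$ |
| Gibbs algorithm, discrete loss | tends to $c_G\in[0.588r,\ 2r/3]$ |
| Bayes algorithm, discrete loss | tends to $c_B\in[0.392r,\ r/2]$ |
| Any algorithm, discrete loss | has upper limit at least $c_B$ |

Thus counting parameters predicts the asymptotic Gibbs error to within seven percent. When $r$ equals the dimension of the whole family, we also bound the error of every strictly consistent classifier, with constant $3.36$ and no factor $\log m$. For fully connected logistic nets we compute $r$ exactly.

These results are asymptotic. We do not bound the sample size at which the limiting behavior sets in, and we do not treat label noise.

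The closest earlier results come from statistical mechanics and asymptotic statistics. Amari [Ama93] derived the law "number of parameters divided by $m$" for the log loss of a smooth, regularly parametrized classifier. The first row of the table establishes that law without smoothness or identifiability assumptions. For a single high-dimensional perceptron, the replica method gives constants of about $0.62$ per weight for the Gibbs algorithm [GT90] and $0.44$ for the Bayes algorithm [OH91]; see [BKM+19] for rigorous results on that model. Our bounds show that these two numbers are close to universal. Watanabe's theory [Wat09] treats nonidentifiable models, but it needs analytic likelihoods, which excludes deterministic labels.

Haussler, Kearns and Schapire [HKS94] bound Bayesian errors by information gain and by the VC dimension. Bousquet et al. [BHM+23] characterize, up to a universal factor, the worst asymptotic constant over all distributions. For smooth identifiable families, Friedman [Fri09] showed that the error is locally a norm and that the disagreement coefficient is finite. With [Han16] this gives order $1/m$ for consistent classifiers, with a constant that depends on that coefficient and on the VC dimension.

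## 1.3 Overview of the methods

Each instance cuts parameter space into regions according to its label. We magnify these cuts by a factor $m$ around the target and show that they converge to a Poisson process of hyperplanes. The posterior then converges to the uniform distribution on the cell that contains the origin. Poisson limits are classical for discontinuous likelihoods [IH81, CH04], and Ikeda and Amari [IA96] used stochastic geometry to bound the error of perceptrons. The principle that a measure on cuts looks like a measure on half-spaces near almost every point is due to Cheeger and Kleiner [CK10]. We prove the version that we need.

The numerical constants come from convex geometry. Scaling determines the log loss exactly. The Brunn–Minkowski inequality then ties the discrete loss to the log loss from both sides. For arbitrary consistent classifiers we use a weighted form of Schneider's count of the vertices of the cell [SW08, section 10.4], which rests on the Blaschke–Santaló inequality. To compute $r$ for logistic nets we use Ax's transcendence theorem [Ax71].

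## 1.4 Organization of the paper

Section 2 states the general theorems. Section 3 analyzes the limiting cell, and section 4 describes the family near a typical target. Sections 5 and 6 prove the general theorems, and section 7 applies them to logistic nets. The proof of the main technical lemma is in the appendix.

## 1.5 Notational conventions

We write $|u|$ for the Euclidean norm and $B(t,\rho)$ for a closed Euclidean ball. "Area" in $\Re^r$ means $(r-1)$-dimensional Hausdorff measure, which is counting measure when $r=1$. "Almost every" refers to Lebesgue measure unless another measure is named. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the family, the distribution, the prior and the target, but not on $m$.

# 2 Learning curves of tame families

## 2.1 The basic components

Fix an o-minimal expansion of the real field, and call a set or function *definable* if it is definable in that structure. By Wilkie's theorem [Wil96], one may take the sets described by first-order formulas in real constants, $+$, $\times$, $<$ and $\exp$. The facts we use about definable sets are listed in section 9.1.

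**Definition 1** *A* tame family *is a definable map $h:\Re^W\times X\to Y$, where $X\subset\Re^n$ is nonempty and open and $Y$ is finite. We write $h_\theta=h(\theta,\cdot)$. A distribution $P$ on $X$ is* regular *if it has a density $p$ that is positive on $X$.*

The density need not be continuous or bounded. The error of $h_{\theta'}$ for the target $h_\theta$ is
$$d(\theta,\theta')=P\{x:h_\theta(x)\ne h_{\theta'}(x)\}.$$
Call $\theta$ and $\theta'$ *equivalent* if $d(\theta,\theta')=0$. This happens exactly when the set on which they disagree has empty interior. Hence equivalence is a definable relation, and it is the same for all regular $P$.

**Definition 2** *The* effective dimension *$r(\theta)$ is $W$ minus the local dimension at $\theta$ of the equivalence class of $\theta$. The* dimension *$D$ of the family is the dimension of a definable set that contains exactly one point of each class.*

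Let $\Pi$ be a prior on $\Re^W$. Given a sample of size $m$ labeled by $h_\theta$, let $Q(x)$ be the posterior probability of $\{\theta':h_{\theta'}(x)\ne h_\theta(x)\}$. Taking expectations over the sample and an independent instance $x$, with $\theta$ fixed, define
$$R_L(\theta,m)=-\mathbf E\ln(1-Q(x)),\qquad R_G(\theta,m)=\mathbf E\,Q(x).$$
Let $R_B(\theta,m)$ be the probability that the Bayes algorithm mislabels $x$, with any measurable rule for ties.

## 2.2 The main theorems

Put $\gamma=\ln2+\pi^2/12-\frac12(\ln2)^2=1.2753\ldots$

**Theorem 1** *Let $h$ be tame and $P$ regular. There are functions $c_G$ and $c_B$, defined almost everywhere on $\Re^W$, with*
$$\frac{3}{4\gamma}\,r(\theta)\le c_G(\theta)\le\frac23\,r(\theta),\qquad \frac1{2\gamma}\,r(\theta)\le c_B(\theta)\le\frac12\,r(\theta),$$
*such that for every prior $\Pi$ with a density and for $\Pi$-almost every $\theta$,*
$$mR_L(\theta,m)\to r(\theta),\qquad mR_G(\theta,m)\to c_G(\theta),\qquad mR_B(\theta,m)\to c_B(\theta).$$

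Here $3/(4\gamma)>0.588$ and $1/(2\gamma)>0.392$. The limits do not depend on the prior, and this gives a lower bound for all algorithms.

**Corollary 1** *Let $h$ be tame and $P$ regular. Let $R_{\mathcal A}(\theta,m)$ be the expected error of any measurable learning method $\mathcal A$, which may be randomized, may know $P$, and may return classifiers outside the family. Then for almost every $\theta$,*
$$\limsup_{m\to\infty}\ mR_{\mathcal A}(\theta,m)\ge c_B(\theta).$$

**Proof.** Otherwise there are $\epsilon>0$, $m_0$ and a set $E$ of positive finite measure such that $mR_{\mathcal A}\le c_B-\epsilon$ on $E$ for all $m\ge m_0$. Let $\Pi$ be uniform on $E$. The Bayes algorithm minimizes the $\Pi$-average error. So by Fatou's lemma and Theorem 1,
$$\liminf_m\int mR_{\mathcal A}\,d\Pi\ \ge\ \liminf_m\int mR_B\,d\Pi\ \ge\ \int c_B\,d\Pi,$$
a contradiction. □

Call $\theta'$ *strictly consistent* with a sample if, for each example $(x_i,y_i)$, the classifier $h_{\theta'}$ equals $y_i$ on a neighborhood of $x_i$. For the sign of a continuous net, it suffices that each training output be nonzero and of the correct sign.

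**Theorem 2** *Let $h$ be tame and $P$ regular. For almost every target $\theta$ with $r(\theta)=D$, and every $0<\delta<1$,*
$$\limsup_{m\to\infty}\ \mathbf{Pr}\left(\exists\text{ strictly consistent }\theta':\ d(\theta,\theta')>\frac{3.36D+1.43\ln(1/\delta)}{m}\right)\le\delta.$$

The condition $r(\theta)=D$ cannot be dropped. For indicators of intervals $a<x<b$ under the uniform distribution on $(0,1)$, the targets with $a>b$ are empty. An interval inside the largest gap of the sample is then strictly consistent and can have error of order $(\ln m)/m$.

## 2.3 Removing redundant parameters

In sections 2.3 to 6 and in the appendix we assume that $X$ and the parameter space are bounded. This is achieved by applying $s\mapsto s/\sqrt{1+s^2}$ to each coordinate, which changes none of the statements above.

Let $\kappa$ be a definable map that sends each parameter to a representative of its class. Let $T$ be the set of representatives. Then $\dim T=D$, and $d$ is a metric on $T$.

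**Lemma 1** *The set $T$ can be partitioned into finitely many $C^1$ cells such that, for almost every $\theta$, the map $\kappa$ is a $C^1$ submersion from a neighborhood of $\theta$ into one cell. That cell has dimension $r(\theta)$.*

**Proof.** Partition parameter space into cells so that on each open cell $O$ the map $\kappa$ is $C^1$ with constant rank $k_O$. Then $\dim\kappa(O)=k_O$. Partition $T$ into $C^1$ cells compatibly with all the sets $\kappa(O)$.

Almost every $\theta\in O$ has a neighborhood that is mapped into a single cell $T'\subset\kappa(O)$. The inclusion gives $\dim T'\le k_O$, and the rank gives $\dim T'\ge k_O$. So $\kappa$ is a submersion there, and its fibers have dimension $W-k_O$. □

It follows that null subsets of a cell have null preimages, and that the image $\nu$ of $\Pi$ under $\kappa$ has a density on each cell. By Fubini's theorem, the image of the posterior is almost surely $\nu$ conditioned on the *version space*
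$$V=\{t'\in T:h_{t'}\text{ agrees with the sample}\}.$$
We may therefore work on $T$, with the target $t=\kappa(\theta)$ a typical point of one cell.

# 3 The zero cell of a Poisson hyperplane process

Let $r\ge1$. Let $\mu$ be a finite even measure on the unit sphere of $\Re^r$ whose support spans $\Re^r$. Write $H(\omega,s)=\{u:\langle\omega,u\rangle=s\}$, and let $\beta$ be the measure on hyperplanes induced by $\mu(d\omega)\,ds$ for $s>0$. Since $\mu$ is even, $\beta$ is translation invariant. The measure of the hyperplanes that separate $0$ from $u$ is the norm
$$\|u\|=\frac12\int|\langle\omega,u\rangle|\,d\mu(\omega).$$

Take a Poisson process of hyperplanes with intensity $\beta$. Its *zero cell* $Z$ is the closed cell that contains the origin. Almost surely $Z$ is a bounded convex polytope with the origin in its interior.

Let $q_Z(H)$ be the fraction of the volume of $Z$ that $H$ separates from the origin, and put
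$$J(\varphi)=\mathbf E\int\varphi(q_Z(H))\,d\beta(H).$$
Our three losses correspond to
$$\varphi_L(q)=-\ln(1-q),\qquad\varphi_G(q)=q,\qquad\varphi_B(q)=\mathbf 1[q>1/2].$$

We use Mecke's formula [SW08]. It says that the expected sum of a function over ordered $k$-tuples of distinct points of a Poisson process is obtained by adjoining $k$ points to the process and integrating them against the intensity.

**Lemma 2** *For $0<\lambda<1$,*
$$\mathbf E\exp\Big(\lambda\max_{u\in Z}\|u\|\Big)\le\Big(\frac{\pi}{1-\lambda}\Big)^r.$$

**Proof.** The maximum is attained at a vertex, so it suffices to bound $\mathbf E\sum_v e^{\lambda\|v\|}$, the sum being over the vertices of $Z$. A vertex is the intersection $v$ of $r$ hyperplanes $H(\omega_j,s_j)$ with independent normals, such that no other hyperplane separates $v$ from $0$. This last event has probability $e^{-\|v\|}$.

Apply Mecke's formula and substitute $s_j=\langle\omega_j,v\rangle$. The Jacobian is $|\det(\omega_1,\dots,\omega_r)|$. At most one of the $2^r$ choices of signs $\pm\omega_j$ makes every $s_j$ positive, and $\mu$ is even. Hence
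$$\mathbf E\sum_ve^{\lambda\|v\|}\le\frac{2^{-r}}{r!}\int|\det(\omega_1,\dots,\omega_r)|\,d\mu^r\cdot\int_{\Re^r}e^{-(1-\lambda)\|v\|}\,dv.$$

Let $K$ be the convex body with support function $\|\cdot\|$, and let $K^\circ$ be its polar. By the volume formula for zonoids, the first integral is $r!\,\mathrm{vol}(K)$. The second is $r!\,\mathrm{vol}(K^\circ)(1-\lambda)^{-r}$. The Blaschke–Santaló inequality states that
$$\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\le\frac{\pi^r}{\Gamma(r/2+1)^2}.$$
The result follows because
$$\frac{r!}{2^r\,\Gamma(r/2+1)^2}=\frac1\pi\int_0^\pi\sin^r\alpha\,d\alpha\le1.\qquad\square$$

The next lemma is the scaling argument behind Amari's law.

**Lemma 3** $J(\varphi_L)=r$.

**Proof.** The variable $\ln\mathrm{vol}(Z)$ is integrable. Its positive part is controlled by Lemma 2. Its negative part is controlled by the distance from $0$ to the nearest hyperplane, which is exponentially distributed.

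Let hyperplanes arrive in time at rate $\beta$, and let $Z_\tau$ be the zero cell at time $\tau$. It has the distribution of $Z/\tau$, so
$$\mathbf E\ln\frac{\mathrm{vol}(Z_1)}{\mathrm{vol}(Z_2)}=r\ln2.$$
A hyperplane $H$ arriving at time $\tau$ lowers the log volume by $\varphi_L(q_{Z_{\tau-}}(H))$. By Mecke's formula and scaling, the same expectation therefore equals $\int_1^2J(\varphi_L)\,d\tau/\tau=J(\varphi_L)\ln2$. □

For a single cut, the information gained can be arbitrarily large compared with the chance of a mistake. The following lemma shows that the ratio is nearly fixed once we integrate over parallel cuts of a convex body.

**Lemma 4** *We have*
$$\frac{3r}{4\gamma}\le J(\varphi_G)\le\frac{2r}3,\qquad\frac r{2\gamma}\le J(\varphi_B)\le\frac r2.$$

**Proof.** We first move the origin to a uniform point of the cell. For nonnegative $\Phi$, stationarity gives
$$\mathbf E\,\frac{\mathbf 1[u\in Z]\,\Phi(Z-u)}{\mathrm{vol}(Z)}=\mathbf E\,\frac{\mathbf 1[-u\in Z]\,\Phi(Z)}{\mathrm{vol}(Z)}.$$
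Integrating over $u$ shows that this move preserves the distribution of $Z$. So in the definition of $J(\varphi)$ we may replace $\varphi$ by
$$\psi(q)=(1-q)\varphi(q)+q\varphi(1-q).$$
Up to the value at $q=1/2$, which does not affect the integral, the three functions are
$$\psi_L=-q\ln q-(1-q)\ln(1-q),\qquad\psi_G=2q(1-q),\qquad\psi_B=\min(q,1-q).$$

Fix $Z$ and a direction $\omega$. Let $F$ be the distribution function of $\langle\omega,u\rangle$ for $u$ uniform in $Z$. Then
$$J(\varphi)=\frac12\,\mathbf E\int d\mu(\omega)\int_\Re\psi(F(s))\,ds.\tag{1}$$
By the Brunn–Minkowski inequality, the density $f=F'$ is log-concave. Hence $I=f\circ F^{-1}$ is positive and concave on $(0,1)$, since $I'=(\ln f)'\circ F^{-1}$ is nonincreasing (see [Bob96]). Substituting $q=F(s)$ gives
$$\int_\Re\psi(F(s))\,ds=\int_0^{1/2}\psi(q)w(q)\,dq,\qquad w(q)=\frac1{I(q)}+\frac1{I(1-q)}.$$

We need three facts on the interval $(0,1/2]$.

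1. The function $w$ is nonincreasing, because it is convex and symmetric about $1/2$.
2. The function $qw(q)$ is nondecreasing, because $g(q)/q$ is nonincreasing for every nonnegative concave $g$.
3. The ratios $\psi_B/\psi_L$ and $\psi_G/\psi_L$ are nondecreasing. For the first this follows from the concavity of $\psi_L$. For the second, note that
$$\frac{\psi_L(q)}{q(1-q)}=\sum_{k\ge1}\frac{q^{k-1}+(1-q)^{k-1}}k$$
is convex and symmetric about $1/2$.

Apply Chebyshev's inequality for monotone functions twice, with the measures $\psi_L\,dq$ and $(\psi_L/q)\,dq$. For $\psi=\psi_G$ or $\psi_B$, with all integrals over $(0,1/2)$, we get
$$\frac{\int\psi/q}{\int\psi_L/q}\ \le\ \frac{\int\psi w}{\int\psi_Lw}\ \le\ \frac{\int\psi}{\int\psi_L}.$$
The integrals of $\psi_L,\psi_G,\psi_B$ are $1/4,\ 1/6,\ 1/8$. The integrals of the same functions divided by $q$ are $\gamma,\ 3/4,\ 1/2$. These bounds do not depend on $Z$ or $\omega$, so the result follows from (1) and Lemma 3. □

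If $\mu$ is supported on the coordinate directions, then $Z$ is a box, $w$ is constant, and both upper bounds are equalities. This case arises when $X$ consists of $r$ disjoint intervals, each with its own adjustable threshold. So the constants $2/3$ and $1/2$ in Theorem 1 are best possible for every $r\ge1$.

# 4 Local structure of a tame family

Fix a cell of $T$ of dimension $r\ge1$, and identify it with a bounded open set $U_0\subset\Re^r$. Let $\Sigma$ be the set of points of $U_0\times X$ at which $h$ is not locally constant. It is relatively closed and has dimension less than $r+n$. Write $\Sigma_x=\{t:(t,x)\in\Sigma\}$.

The parameters $t$ for which $\{x:t\in\Sigma_x\}$ has dimension $n$ form a set of dimension less than $r$. Delete its closure from $U_0$, and call the remainder $U$. In the same way we discard a closed null set of instances, so that $\dim\Sigma_x<r$ for the remaining $x$. From now on $\Sigma$ is restricted to the parameters and instances that remain.

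For every $t\in U$ we now have $P\{x:t\in\Sigma_x\}=0$. By dominated convergence, $d(t,t')\to0$ as $t'\to t$ in $U$.

The next lemma says that near a typical $t$, almost all the instances that matter act as hyperplanes. It is proved in section 9.4.

**Lemma 5** *For almost every $t\in U$ there is a measure $\mu_t$ as in section 3, with associated $\beta$ and $\|\cdot\|$, that has the following property. Let $R\ge1$, and let $\delta_m\to0$ with $m\delta_m\to\infty$. Then there are numbers $\epsilon_m\to0$, sets $A_m,E_m\subset X$, and for each $x\in A_m$ a hyperplane $H_m(x)=H(\omega,s)$ with $0\le s\le R+1$, such that:*

1. *The measures $mP\{x\in A_m:H_m(x)\in\cdot\,\}$ converge weakly to the restriction of $\beta$ to $\{s\le R+1\}$.*
2. *For large $m$ and each $x\in A_m$ there are distinct labels $y_+,y_-$ such that, if $|u|\le m\delta_m$ and $\pm(\langle\omega,u\rangle-s)>\epsilon_m(1+|u|)$, then $t+u/m\notin\Sigma_x$ and $h(t+u/m,x)=y_\pm$.*
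3. *We have $P(E_m)=o(1/m)$. For large $m$ and $x\notin A_m\cup E_m$, the function $h(\cdot,x)$ is constant on $B(t,R/m)\setminus\Sigma_x$.*

The hyperplanes through any given point have $\beta$-measure zero. So the lemma gives $m\,d(t,t+u_m/m)\to\|u\|$ whenever $u_m\to u$. Equivalently,
$$d(t,t')=\|t'-t\|+o(|t'-t|)\qquad\text{as }t'\to t.\tag{2}$$

Parameters far from $t$, including those in other cells, may still represent classifiers close to $h_t$. We next show that they carry negligible prior mass. The proof is a standard covering argument for densities (compare [Fed69, 2.10.19]).

**Lemma 6** *For $\nu$-almost every $t\in U$ there are $c,C>0$ such that:*

1. *$c\rho^r\le\nu\{t'\in T:d(t,t')\le\rho\}\le C\rho^r$ for $0<\rho\le1$;*
2. *$\nu\big(\{t'\in T:d(t,t')\le\rho\}\setminus B(t,C\rho)\big)=o(\rho^r)$ as $\rho\to0$.*

**Proof.** Fix an open ball $O\subset U$ with rational center and radius, and let $\nu_O$ be the restriction of $\nu$ to $T\setminus O$. We claim that
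$$\nu_O\{t':d(t,t')\le\rho\}=o(\rho^r)\quad\text{for almost every }t\in O.$$

Suppose not. Using (2), we can find $a>0$ and a compact set $E\subset O$ of positive measure with two properties. First, $d(t,t')\ge a|t-t'|$ for all $t,t'\in E$. Second, every point of $E$ is the center of arbitrarily small $d$-balls whose $\nu_O$-measure is at least $a\rho^r$, where $\rho$ is the radius.

The set $E$ is compact in the metric $d$, and $\nu_O(E)=0$. So $E$ has $d$-neighborhoods $N$ of arbitrarily small $\nu_O$-measure. By Vitali's covering lemma there are disjoint balls of the above kind inside $N$, with radii $\rho_j$, whose fivefold enlargements cover $E$. Hence
$$\mathrm{vol}(E)\le C\sum_j\rho_j^r\le C\nu_O(N).$$
This forces $\mathrm{vol}(E)=0$, which proves the claim.

Now let $t$ satisfy (2) and the claim for every $O$ that contains it. Let it also be a Lebesgue point at which the density of $\nu$ is positive. Choose $O\ni t$ so small that $d(t,t')$ is comparable to $|t-t'|$ for $t'\in O$. Both statements follow. □

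Thus $r$ is a local version of the metric dimension studied in [Hau92].

# 5 Convergence of the Bayesian learning curves

We now prove Theorem 1. Fix a target $t\in T$ and write $\Delta(t')=m\,d(t,t')$. A parameter $t'$ remains in $V$ with probability at most $e^{-\Delta(t')}$, and it is eliminated with probability at most $\Delta(t')$.

If $r=0$, we may assume that $t$ is an atom of $\nu$. Then
$$mR_G\le\frac1{\nu\{t\}}\int\Delta e^{-\Delta}\,d\nu\to0$$
by dominated convergence. Also $R_B\le2R_G$ and $R_L\le R_G/\nu\{t\}$. So all three limits are zero.

Assume now that $r\ge1$. Let $t$ satisfy Lemmas 5 and 6 and be a Lebesgue point at which the density of $\nu$ is positive. Put
$$\nu_m=m^r\nu,\qquad v=\nu_m(V),\qquad G=m\int Q\,dP=\frac1v\int_V\Delta\,d\nu_m.$$

## 5.1 Tail estimates

**Lemma 7** *Uniformly in $m$, the variables $1/v$ are tight, $\mathbf EG^2\le C$, and for an independent instance $x$ and all large $k$,*
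$$m\,\mathbf{Pr}\big(1-Q(x)\le e^{-k}\big)\le Ce^{-ck}.$$

**Proof.** For $0<s\le1$ the set $S_s=\{\Delta\le s\}$ has $\nu_m$-measure at least $c_0s^r$, by Lemma 6. The expected fraction of it that the sample eliminates is at most $s$. By Markov's inequality,
$$\mathbf{Pr}(v<c_0s^r/2)\le2s.\tag{3}$$
This gives tightness. The upper bound in Lemma 6 gives $\mathbf Ev\le C$ and
$$\mathbf E\int_{V\cap\{\Delta>a\}}(1+\Delta)\,d\nu_m\le\int_{\Delta>a}(1+\Delta)e^{-\Delta}\,d\nu_m\le Ce^{-a/2}.\tag{4}$$
If $G>a+1$, then the random integral in (4) exceeds $v$. So either $v<e^{-a/4}$ or that integral exceeds $e^{-a/4}$. By (3) and (4), $\mathbf{Pr}(G>a+1)\le Ce^{-a/(4r)}$. Hence $\mathbf EG^2\le C$.

For the last statement, choose $s$ with $c_0s^r=4e^{-k/2}$. Let $F$ be the event that $v>e^{k/2}$ or that the sample eliminates more than a quarter of $S_s$. Then $\mathbf{Pr}(F)\le Ce^{-k/2}+4s$.

Suppose that $F$ fails and $1-Q(x)\le e^{-k}$. After $x$ is added to the sample, the version space has mass $v(1-Q(x))\le c_0s^r/4$. So $x$ alone eliminates at least half of $S_s$, which has probability at most $2s/m$.

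On $F$, we use the fact that $Q(x)\ge1/2$ has conditional probability at most $2G/m$ given the sample. Altogether,
$$m\,\mathbf{Pr}(1-Q(x)\le e^{-k})\le2s+2\,\mathbf E(G\mathbf 1_F).$$
The Cauchy–Schwarz inequality completes the proof. □

## 5.2 Passage to the limit

Let $Q'(x)$ be the largest posterior probability of a single wrong label. For two labels $Q'=Q$.

**Lemma 8** *If $\varphi$ is Lipschitz on $[0,1]$ and $\varphi(0)=0$, then $m\,\mathbf E\varphi(Q(x))$ and $m\,\mathbf E\varphi(Q'(x))$ both converge to $J(\varphi)$, computed for $\mu_t$.*

**Proof.** Fix $R$, apply Lemma 5 with $\delta_m=m^{-1/2}$, and use the coordinate $u=m(t'-t)$. With probability tending to one, no training instance lies in $E_m$. The hyperplanes of the training instances in $A_m$ converge in distribution to the Poisson process restricted to $\{s\le R+1\}$. By Skorokhod's representation we may assume that, almost surely, these hyperplanes converge and eventually no instance lies in $E_m$.

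By parts 2 and 3 of Lemma 5, the rescaled version space within $B(0,R)$ then converges in measure to $Z_R=Z\cap B(0,R)$. The rescaled density of $\nu$ converges in $L^1(B(0,R))$ to a positive constant. So the posterior, conditioned on this ball, converges in total variation to the uniform distribution on $Z_R$.

Let $Q_R$ be defined like $Q$ from this conditioned posterior. Then
$$Q_R(x)=q_{Z_R}(H_m(x))+o(1)$$
uniformly over those $x\in A_m$ with $s>\epsilon_m$. Also $Q_R(x)=0$ for almost all $x\notin A_m\cup E_m$. The remaining instances have probability $o(1/m)$. Since $q_{Z_R}$ is continuous on $\{s>0\}$, part 1 gives
$$m\int\varphi(Q_R)\,dP\to\int\varphi(q_{Z_R})\,d\beta.\tag{5}$$

To remove the conditioning, let
$$\xi=\int_{V\setminus B(t,R/m)}(1+\Delta)\,d\nu_m.$$
By part 2 of Lemma 6, the region $\Delta\le R/C$ contributes $o(1)$ to $\xi$. Together with (4) this gives $\limsup_m\mathbf E\xi\le Ce^{-cR}$, with constants independent of $R$.

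The posterior mass outside the ball is at most $\xi/v$, and so is the contribution of that region to $G$. By (2), $m\int Q_R\,dP\le CR$ for large $m$. Hence
$$m\int|Q-Q_R|\,dP\le(CR+1)\,\xi/v.$$
By tightness of $1/v$, this tends to zero in probability as $m\to\infty$ and then $R\to\infty$. Also $\mathbf{Pr}(Z_R=Z)\to1$. So (5) shows that $m\int\varphi(Q)\,dP$ converges in distribution to $\int\varphi(q_Z)\,d\beta$. These variables are bounded by a constant times $G$, so by Lemma 7 their expectations converge.

The same estimates apply to the posterior probability of each wrong label. By part 2 of Lemma 5, all but $o(1)$ of $Q_R(x)$ belongs to the single label $y_+$. So the proof applies to $Q'$ as well. □

**Proof of Theorem 1.** Lemma 8 gives $mR_G\to J(\varphi_G)$ directly.

For the log loss, apply Lemma 8 to $\min(\varphi_L,k)$. By Lemma 7 the omitted part contributes at most $Ce^{-ck}$, uniformly in $m$. Letting $k\to\infty$ gives $mR_L\to J(\varphi_L)=r$.

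The indicator of a Bayes mistake lies between $\mathbf 1[Q'>1/2]$ and $\mathbf 1[Q\ge1/2]$. Approximate these from below and from above by Lipschitz functions bounded by $4q$. For each direction at most one hyperplane has $q_Z=1/2$, so those hyperplanes have $\beta$-measure zero. Dominated convergence gives $mR_B\to J(\varphi_B)$.

Put $c_G=J(\varphi_G)$ and $c_B=J(\varphi_B)$. They depend only on $\mu_t$, which does not involve the prior. Lemma 4 gives the stated bounds. □

# 6 Bounds for arbitrary consistent classifiers

For Theorem 2 it is not enough that distant parameters have small prior mass. We must exclude all of them.

**Lemma 9** *Suppose that $U$ comes from a cell of dimension $D\ge1$. For almost every $t\in U$, every sequence $t_j\in T$ with $d(t,t_j)\to0$ eventually lies in $U$ and converges to $t$.*

**Proof.** Call a point of $T$ *ordinary* if some Euclidean neighborhood of it in $T$ lies in the set $U$ of a $D$-dimensional cell. The other points form a set of dimension less than $D$. Let
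$$\Gamma=\{(t',x_1,\dots,x_D)\in T\times X^D:\ h_{t'}\text{ is discontinuous at each }x_i\}.$$
Its fibers over $T$ have dimension at most $D(n-1)$, so $\dim\Gamma\le Dn$. Both $\overline\Gamma\setminus\Gamma$ and the part of $\Gamma$ over non-ordinary points have dimension less than $Dn$. So their projections to $(\Re^n)^D$ form a set $N$ of dimension less than $Dn$.

We use the manifold $M_+\subset\Sigma$ of section 9.2. It is a $C^1$ hypersurface across which the label changes, and its normal $(a,b)\in\Re^D\times\Re^n$ has $a\ne0$ and $b\ne0$. Let $\Gamma_+$ consist of the tuples $(t,x_1,\dots,x_D)$ for which every $(t,x_i)$ lies in $M_+$ and the vectors $a(t,x_i)$ are linearly independent.

The set $\Gamma_+$ is a manifold of dimension $Dn$. By the independence, its projection to $X^D$ is a local diffeomorphism, so the preimage of $N$ has dimension less than $Dn$. By Lemma 10, the fiber of $\Gamma_+$ over almost every $t$ is nonempty, and it then has dimension $D(n-1)$. Therefore, for almost every $t$, this fiber contains a tuple $\vec x\notin N$.

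Fix such an ordinary $t$ and such an $\vec x$, and let $d(t,t_j)\to0$. In every small ball about $x_i$, the classifier $h_t$ takes two values, each with positive probability. So for large $j$ the classifier $h_{t_j}$ has a discontinuity in that ball. Hence there are $\vec x_j\to\vec x$ with $(t_j,\vec x_j)\in\Gamma$.

Let $t''$ be the limit of a subsequence of the bounded sequence $t_j$. Then $(t'',\vec x)\in\overline\Gamma$. Since $\vec x\notin N$, the point $t''$ belongs to $T$ and is ordinary. So $d(t_j,t'')\to0$ along the subsequence. This gives $d(t,t'')=0$, and hence $t''=t$. □

**Proof of Theorem 2.** The sets $\{x:h_{\theta'}(x)\ne h_\theta(x)\}$ form a class of finite VC dimension. So with probability tending to one, every consistent $\theta'$ has error at most $m^{-1/2}$ [BEHW89]. If $D=0$, then $T$ is finite and we are done.

Otherwise Lemma 9 gives a sequence $\delta_m\to0$ such that, with probability tending to one, every consistent $\theta'$ has $\kappa(\theta')=t+u/m$ with $|u|\le m\delta_m$. We may assume that $m\delta_m\to\infty$.

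Apply Lemma 5 with this sequence and a fixed $R$, and couple the samples as in Lemma 8. Suppose that $Z\subset B(0,R)$. Then $Z$ is cut out by the finitely many limiting hyperplanes $H(\omega_j,s_j)$ with $0<s_j\le R+1$. Its gauge
$$g(u)=\max_j\frac{\langle\omega_j,u\rangle}{s_j}$$
satisfies $|u|\le Rg(u)$.

Let $\theta'$ be strictly consistent. Its coordinate $u$ cannot lie on the $y_+$ side, in the sense of part 2 of Lemma 5, for any training instance in $A_m$. If it did, $h_{\kappa(\theta')}$ would have the wrong label on a neighborhood of that instance, although it equals $h_{\theta'}$ almost everywhere. Since the hyperplanes converge,
$$g(u)\le1+o(1)(1+|u|)\le1+o(1)(1+Rg(u)),$$
uniformly in $\theta'$. Thus $u\in(1+o(1))Z$, and (2) gives
$$m\,d(\theta,\theta')\le\max_{z\in Z}\|z\|+o(1).$$

Letting $R\to\infty$, the upper limit in the theorem is at most $\mathbf{Pr}(\max_Z\|z\|\ge a)$, where $a=3.36D+1.43\ln(1/\delta)$. By Lemma 2 with $\lambda=0.7$, this is at most $(\pi/0.3)^De^{-0.7a}$. That is at most $\delta$, because $\ln(\pi/0.3)<2.349<0.7\times3.36$ and $0.7\times1.43>1$. □

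# 7 Learning with multi-layer logistic nets

The effective dimension can be much smaller than $W$. A layered net of threshold units computes one of finitely many Boolean functions of the half-spaces in its first layer. If that layer has $N_1$ units, then $D\le nN_1$, however large the later layers are. For logistic nets, in contrast, every parameter but one counts.

Let $\sigma(y)=1/(1+e^{-y})$, applied to each coordinate. A fully connected net with $L\ge1$ hidden layers computes
$$z^0=x,\qquad y^l=A^lz^{l-1}+b^l,\qquad z^l=\sigma(y^l),\qquad f=w_0+\langle w,z^L\rangle.$$
It classifies by $h_\theta(x)=\mathbf 1[f(x)>0]$. Here $\theta$ lists all $W$ weights and biases, and they are unrestricted.

**Theorem 3** *Suppose that $n\ge2$, that every hidden layer has at least three units, and that $X$ is a nonempty connected definable open set. Then $D=W-1$, and $r(\theta)=W-1$ for almost every $\theta$ such that $h_\theta$ is not constant on $X$.*

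We use the following form of Ax's theorem [Ax71, Theorem 3]. Let $y_1,\dots,y_N$ be analytic functions on a connected analytic manifold, and suppose that no nontrivial rational linear combination of them is constant. Then the field generated by the $y_i$ and the $e^{y_i}$ has transcendence degree over $\Re$ at least $N$ plus the generic rank of the Jacobian of $(y_1,\dots,y_N)$.

**Proof.** Multiplying $(w_0,w)$ by a positive number preserves the classifier. If $(w_0,w)=0$, the hidden weights are free. So every class has dimension at least one, and $D\le W-1$. The nonconstant targets have positive measure. It therefore suffices to prove $r(\theta)\ge W-1$ for almost all of them.

*Generic weights.* For almost every $\theta$, all weights are nonzero and $A^1$ has full rank. By Sard's theorem applied to $w_0$, we may also assume that $0$ is a regular value of $f$. We claim that, in addition, no nontrivial rational combination $g$ of the $y^l_i$ is constant on an open piece of $\{f=0\}$. There are countably many combinations, so fix one.

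For almost all hidden weights, $g$ is nonconstant and $dz^L_1\wedge dz^L_2\not\equiv0$. By analyticity it is enough to achieve each condition for one choice of weights. For the first, vary an incoming weight of a deepest unit that occurs in $g$. For the second, pass two input coordinates along disjoint paths.

It follows that $dz^L_1\wedge dg$ and $dz^L_2\wedge dg$ do not both vanish identically. So for almost every $w$ the analytic form $df\wedge dg$ is not identically zero. Its zero set is definable, has dimension at most $n-1$, and does not depend on $w_0$. Hence it contains an open piece of $\{f=0\}$ for only finitely many $w_0$. Any piece on which $g$ is constant lies in this zero set, so the claim follows.

*Algebraic relations on the decision boundary.* Take such a $\theta$ with $h_\theta$ nonconstant. Let $S$ be a small connected piece of $\{f=0\}\cap X$. Let $z$ list the activations of all $N$ hidden units. The field $\Re(x,z)$ of functions on $S$ contains every $y^l_i$ and every $e^{y^l_i}=z^l_i/(1-z^l_i)$.

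If $A^1$ has rank $n$, Ax's theorem shows that this field has transcendence degree at least $N+n-1$. If $A^1$ has rank $n'<n$, then $S$ is locally a product with the kernel of $A^1$. Ax's theorem gives $N+n'-1$ on the first factor, and the kernel coordinates add $n-n'$.

In either case, the polynomials in the $n+N$ indeterminates $(x,z)$ that vanish on $S$ form a prime ideal of height at most one. This ideal contains the irreducible polynomial $w_0+\langle w,z^L\rangle$, so it is generated by that polynomial.

*Redundant directions.* By Lemma 1 we may assume that the class of $\theta$ is locally a $C^1$ manifold. Let $\dot\theta$ be tangent to it. The function $f$ changes sign across $S$, so the output of every equivalent net vanishes on $S$. Hence so does the derivative
$$\dot f=\dot w_0+\langle\dot w,z^L\rangle+\sum_iw_i\,z^L_i(1-z^L_i)\,\dot y^L_i.$$
Here $\dot y^1=\dot A^1x+\dot b^1$, and for $l>1$,
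$$\dot y^l_i=\dot b^l_i+\sum_j\dot A^l_{ij}z^{l-1}_j+\sum_jA^l_{ij}\,z^{l-1}_j(1-z^{l-1}_j)\,\dot y^{l-1}_j.\tag{6}$$
Thus $\dot y^l$ is a polynomial in the variables of the layers below $l$.

By the previous step, $\dot f$ is a multiple of $w_0+\langle w,z^L\rangle$ as a polynomial. Comparing the terms of degree two in $z^L$ gives
$$-\sum_iw_i\,\dot y^L_i\,(z^L_i)^2=\Big(\sum_iw_iz^L_i\Big)\Big(\sum_ik_iz^L_i\Big)$$
for some polynomials $k_i$ in the other variables. The cross terms give $k_i/w_i=-k_j/w_j$ for all $i\ne j$. With at least three units, this forces every $k_i=0$. So $\dot y^L=0$, and $(\dot w_0,\dot w)$ is a multiple of $(w_0,w)$.

Now suppose that $\dot y^l=0$ for some $l>1$. The coefficients of $(z^{l-1}_j)^2$ in (6) give $\dot y^{l-1}=0$. The remaining terms then give $\dot A^l=0$ and $\dot b^l=0$. Descending to the first layer, we find that all hidden components of $\dot\theta$ vanish. So the class has local dimension at most one. □

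**Corollary 2** *For the nets of Theorem 3, any regular $P$, any prior with a positive density, and almost every nonconstant target, the following hold as $m\to\infty$.*

1. *The log loss is asymptotic to $(W-1)/m$.*
2. *The Gibbs and Bayes errors are asymptotic to $a_G(W-1)/m$ and $a_B(W-1)/m$, where $0.588\le a_G\le2/3$ and $0.392\le a_B\le1/2$.*
3. *With limiting probability at least $1-\delta$, every strictly consistent net of the same architecture has error at most $(3.36(W-1)+1.43\ln(1/\delta))/m$.*

*Moreover, every learning method has $\limsup_m mR_{\mathcal A}(\theta,m)\ge0.392(W-1)$ at almost every nonconstant target.*

**Proof.** Combine Theorem 3 with Theorems 1 and 2 and Corollary 1. □

# 8 Conclusion

For almost every noise-free target in a tame family, and any positive input density, the asymptotic Bayesian learning curve is nearly determined by the number of nonredundant parameters. The depth, the Lipschitz constants and the VC dimension do not appear in the bounds. Several questions remain.

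First, we have no estimate of the sample size at which the limit is approached. The minimax lower bounds indicate that it must depend on the target and the distribution. Explicit estimates for natural priors would make the constants usable in practice.

Second, with label noise the limiting posterior is no longer uniform on a convex body, so the proof of Lemma 4 does not apply. We do not know whether similarly narrow bounds hold in that case.

Finally, we have shown that the constants $1/2$ and $2/3$ are best possible, but we make no such claim for $0.392$, $0.588$ or $3.36$.

# 9 Appendix

## 9.1 Facts about definable sets

We use the following standard results. For the first four see [Dri98].

1. Finitely many definable sets and maps admit a finite partition into $C^k$ cells that is compatible with the sets and on which the maps are $C^k$. A cell of dimension $r$ projects diffeomorphically onto an open subset of $\Re^r$.
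2. A definable subset of $\Re^k$ is null if and only if it has empty interior, and if and only if its dimension is less than $k$. Definable maps do not raise dimension. If all fibers of a definable surjection have dimension $j$, the dimension of its domain exceeds that of its image by $j$. For nonempty $A$ we have $\dim(\overline A\setminus A)<\dim A$.
3. A point can be chosen definably from each member of a definable family of nonempty sets, and from each class of a definable equivalence relation.
4. The members of a definable family have a uniformly bounded number of connected components.
5. The members of a uniformly bounded definable family in $\Re^r$, each of dimension less than $r$, have uniformly bounded area [YC04].
6. A definable family of sets has finite VC dimension [Las92].

## 9.2 The measure on directions

We keep the notation of section 4. Partition $\Sigma$ into $C^1$ cells. On each cell of dimension $r+n-1$, write the unit normal as $\pm(a,b)\in\Re^r\times\Re^n$. Neither $a$ nor $b$ vanishes on an open part of the cell, since $\Sigma$ would then have a section of full dimension.

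Remove from each such cell the closures of the other cells and the closure of the set where $a=0$ or $b=0$. Call the union of what remains $M$. It is a $C^1$ hypersurface, it is open in $\Sigma$, and $\dim(\Sigma\setminus M)\le r+n-2$. Near a point of $M$, the label is constant on each side of $M$. Let $M_+$ be the part of $M$ where these two labels differ.

Define a measure on $U\times X$ by
$$\Lambda(dz,dx)=\mathrm{area}|_{\Sigma_x}(dz)\,P(dx).$$
It is finite by fact 5, and it is concentrated on $M$ by fact 2. The projections of $M$ to $X$ and to $U$ have Jacobians $|a|$ and $|b|$. So the coarea formula gives
$$\Lambda(dz,dx)=\frac{|a|}{|b|}\,p(x)\,dS_z(x)\,dz,$$
where $S_z$ is surface measure on $\{x:(z,x)\in M\}$. In particular, the marginal of $\Lambda$ on $U$ has a density. Define
$$\mu_z=\int_{\{x:(z,x)\in M_+\}}\big(\delta_{a/|a|}+\delta_{-a/|a|}\big)\,\frac{|a|}{|b|}\,p(x)\,dS_z(x),$$
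where $\delta_\omega$ is the point mass at $\omega$. This measure is even, and its total mass is an integrable function of $z$.

**Lemma 10** *For almost every $t\in U$, the vectors $a(t,x)$ with $(t,x)\in M_+$ span $\Re^r$. Hence so does the support of $\mu_t$.*

**Proof.** The set where the first statement fails is definable. Suppose it is not null. By facts 1–3 there is then a $C^2$ unit vector field on some open subset of $U$ that is orthogonal to all these vectors. Choose local coordinates $t=(\tau,t_*)$ on a box, so that this field is $\partial/\partial\tau$.

Project $\Sigma$ along $\tau$ to the space of pairs $(t_*,x)$, which has dimension $r+n-1$. The image of $\Sigma\setminus M$ is null. By Sard's theorem, so is the image of the critical points in $M$, and every point of $M_+$ is critical.

Thus almost every segment in the direction of $\tau$ meets $\Sigma$ only transversally, at points of $M\setminus M_+$. The label along such a segment is constant apart from isolated points. By Fubini's theorem there are distinct $t,t'\in U$ with $d(t,t')=0$. This contradicts the choice of $T$.

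The second statement follows because $p>0$ and the normal is continuous. □

## 9.3 The probability that a cut meets a small ball

A set can meet a ball and yet have very little area there. We show that this is rare near almost every point. The counting argument is in the spirit of Vitushkin's variations (see [YC04]). Put $C_0=8\sqrt r$.

**Lemma 11** *For almost every $t\in U$, uniformly over measurable $A\subset X$, as $\rho\to0$,*
$$P\{x\in A:\Sigma_x\cap B(t,\rho)\ne\emptyset\}\le C\rho^{1-r}\int_A\mathrm{area}\big(\Sigma_x\cap B(t,C_0\rho)\big)\,dP+o(\rho).$$

**Proof.** Suppose first that $\rho=2^{-j}$. Choose $v$ uniformly in $t+[-\rho,\rho]^r$. The cube $K=v+[-2\rho,2\rho]^r$ contains $B(t,\rho)$. Projection along an edge does not increase area. So the probability over $v$ that $\Sigma_x$ meets an edge of $K$ is at most
$$C\rho^{1-r}\,\mathrm{area}\big(\Sigma_x\cap B(t,3\sqrt r\rho)\big).$$

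Call $K$ *hidden* for $x$ if $\Sigma_x$ meets $K$ but none of its edges. In that case take a face of least dimension $k\ge2$ that meets $\Sigma_x$. The intersection of $\Sigma_x$ with the affine hull of this face has a connected component in the relative interior of the face.

In a tiling by cubes of side $4\rho$, only $O(\rho^{k-r})$ of the $k$-dimensional flats of the tiling meet $U$. By fact 4, each contributes boundedly many components. So the tiling has $O(\rho^{2-r})$ hidden cubes. Averaging over translations of the tiling, the centers of hidden cubes have volume $O(\rho^2)$, uniformly in $x$.

Let $e_\rho(t)$ be the probability, over $x$ and $v$, that $K$ is hidden. We have shown that $\int_Ue_\rho\le C\rho^2$. Hence $\sum_j2^je_{2^{-j}}(t)<\infty$ for almost every $t$, which gives $e_\rho(t)=o(\rho)$. For general $\rho$, round up to a power of two. □

## 9.4 Proof of Lemma 5

Let $0<\epsilon<1$ and $\eta>0$. For $(z,x)\in M$, put $\omega=a/|a|$ and consider the cylinder
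$$\{z+v+s\omega:\ v\perp\omega,\ |v|<\eta,\ |s|<\eta\}.$$
Call $(z,x)$ *$(\epsilon,\eta)$-flat* if this cylinder lies in $U$ and meets $\Sigma_x$ exactly in the graph of a $C^1$ function of $v$, defined for all $|v|<\eta$, with slope at most $\epsilon$. The label is then constant on each side of the graph. Flatness is definable, and it persists when $\eta$ decreases. Every point of $M$ is $(\epsilon,\eta)$-flat for small enough $\eta$.

Let $\lambda_{\epsilon,\eta}$ be the density on $U$ of the marginal of $\Lambda$ restricted to the points that are not flat. For fixed $\epsilon$, it decreases to zero almost everywhere as $\eta\to0$ through the rationals.

*Choice of $t$.* Almost every $t$ has all of the following properties.

- It satisfies Lemmas 10 and 11, and $\mu_t$ is finite.
- It is a Lebesgue point of the marginal density of $\Lambda$.
- It is a Lebesgue point of $\lambda_{\epsilon,\eta}$ for all rational $\epsilon,\eta$, and $\lambda_{\epsilon,\eta}(t)\to0$ as $\eta\to0$.
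- It is a Lebesgue point of $z\mapsto\int g\,d\mu_z$ for each $g$ in a countable dense set of continuous functions on the sphere that includes $1$.

By the last property and uniform approximation by sums of products, every continuous compactly supported $\Psi$ satisfies
$$m^r\iint\Psi(m(z-t),\omega)\,d\mu_z(\omega)\,dz\ \to\ \iint\Psi(v,\omega)\,d\mu_t(\omega)\,dv.\tag{7}$$

*Construction of the sets.* Put $R'=C_0(R+3)$ and $\eta_m=3\delta_m$. For each fixed rational $\epsilon$, the points over $B(t,R'/m)$ that are not $(\epsilon,\eta_m)$-flat have $\Lambda$-measure $o(m^{-r})$. This follows by comparing $\eta_m$ with any fixed $\eta$. The same is therefore true with $\epsilon$ replaced by a sequence $\epsilon'_m$ that tends to zero slowly enough.

Let $F_m$ be the set of $x$ that have an $(\epsilon'_m,\eta_m)$-flat point $z\in B(t,R'/m)$. Choose such a point definably for each $x\in F_m$. By the previous paragraph,
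$$\int_{X\setminus F_m}\mathrm{area}\big(\Sigma_x\cap B(t,R'/m)\big)\,dP=o(m^{-r}).\tag{8}$$
Let $E_m$ consist of the $x\notin F_m$ for which $\Sigma_x$ meets $B(t,R/m)$. Lemma 11 and (8) give $P(E_m)=o(1/m)$.

For each $x\in F_m$, the set $\Sigma_x$ has area at least $cm^{1-r}$ in $B(t,(R'+2)/m)$. The $\Lambda$-measure over that ball is $O(m^{-r})$. Hence $P(F_m)=O(1/m)$.

For $x\in F_m$, let $H_m(x)=H(\omega,s)$, with $s\ge0$, be the tangent hyperplane at the chosen point, written in the coordinate $u=m(t'-t)$. Let $F_m^+$ consist of the $x\in F_m$ for which the two sides of the graph have different labels. Put
$$A_m=\{x\in F_m^+:s\le R+1\},\qquad\epsilon_m=R'\epsilon'_m.$$

*Parts 2 and 3.* For large $m$ the cylinder contains $B(t,\delta_m)$. Over the projection of a point $u$, the rescaled graph has height at most $\epsilon'_m(|u|+R')\le\epsilon_m(1+|u|)$. This proves part 2.

If $x\notin A_m\cup E_m$, there are three cases. Either $x\notin F_m$ and $\Sigma_x$ misses $B(t,R/m)$. Or the graph has the same label on both sides. Or $s>R+1$, and then for large $m$ the whole ball lies on one side of the graph. Part 3 holds in each case.

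*Part 1.* Let $\Phi$ be a continuous function on hyperplanes that vanishes on those at distance at least $R+2$ from the origin. Let $\chi$ be a continuous function supported in $[0,1]$ with $\int_{\Re^{r-1}}\chi(|v|)\,dv=1$. When $r=1$ this means $\chi(0)=1$. Put
$$\Psi(v,\omega)=\Phi\big(H(\omega,\langle\omega,v\rangle)\big)\,\chi\big(|v-\langle\omega,v\rangle\omega|\big).$$
This function is even in $\omega$ and vanishes for $|v|>R+3$. Its integral over any hyperplane $H$ with normal $\omega$ is $\Phi(H)$. The right side of (7) equals $2\int\Phi\,d\beta$.

By the definition of $\mu_z$, the left side of (7) equals $2m\int I_m(x)\,dP(x)$. Here $I_m(x)$ is the integral of $\Psi(v,\text{normal at }v)$, with respect to area, over the rescaled section of $M_+$ at $x$.

By (8), the instances outside $F_m$ contribute $o(1)$ to $m\int I_m\,dP$. Those in $F_m\setminus F_m^+$ contribute nothing. For almost every $x\in F_m^+$, the section within $B(0,R')$ agrees, up to a set of area zero, with a graph over $H_m(x)$ whose height and slope tend to zero uniformly. So $I_m(x)=\Phi(H_m(x))+o(1)$ uniformly on $F_m^+$. Since $P(F_m)=O(1/m)$, we obtain
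$$m\int_{F_m^+}\Phi(H_m(x))\,dP\to\int\Phi\,d\beta.$$
Finally, $\beta\{s=R+1\}=0$, so the convergence survives restriction to $\{s\le R+1\}$. This proves part 1. □
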